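# Sensitivity of Correlation Stress Testing to the Fixed Correlations: A Graph Characterization and Sharp Hölder Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

A stressed correlation matrix is commonly repaired by passing to the nearest correlation matrix that keeps certain correlations fixed. The fixed values are estimates, and they often come from a nearly singular matrix. We ask whether the repaired matrix depends continuously on them. Regard the fixed positions as the edges of a graph on the $n$ assets. We prove that the dependence is continuous on all consistent data if and only if every block of this graph is complete or a cycle. For any other graph, no repair method that keeps the fixed correlations and leaves valid targets unchanged is uniformly continuous, even on positive definite current matrices.

In the continuous case, for fixed $n$ and bounded targets, the dependence is Hölder. The exponent is $1/6$ if some block is a cycle of length at least four, $1/3$ for forests, and $1/4$ otherwise. For $n\ge4$ these exponents are best possible, unless the graph is edgeless, complete or a single cycle. The exact exponent of a single cycle is left open. In particular, local stress testing with at least two assets in each group is discontinuous, whereas band stress testing with a fixed block of order $3\le m<n$ has exponent exactly $1/4$.

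*Subject classifications:* Finance: portfolio. Programming: nonlinear. Networks/graphs: applications.

## 1 Introduction

A correlation stress test starts from a current correlation matrix $C$. Some entries are changed to describe a scenario, and those in an index set $\mathcal B$ are kept. The resulting target need not be positive semidefinite, so it is repaired before a value-at-risk (VaR) is computed. Qi and Sun (2010) define the repair as the nearest correlation matrix that agrees with $C$ on $\mathcal B$, and compute it by extending the Newton method of Qi and Sun (2006).

They concentrate on two patterns. The *band* test fixes the correlations within a group of $m$ assets. The *local* test of Turkay, Epperlein, and Christofides (2003) also fixes those between this group and all other assets. The local test is computationally the easier one, since a Schur complement reduces it to a problem of the kind studied by Higham (2002).

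This theory assumes that $C$ is positive definite. However, the market matrix in the experiments of Qi and Sun (2010) has small negative eigenvalues, and it is first replaced by a nearby matrix with smallest eigenvalue at least $10^{-4}$. The fixed correlations therefore lie close to the boundary of the consistent values, and they depend on a preprocessing choice. This suggests a question.

> For which patterns $\mathcal B$ does a small change in the fixed correlations always cause a small change in the repaired matrix, and how small?

The available stability results are of three kinds.

First, Qi (2009) proved constraint nondegeneracy for chordal patterns with positive definite data. With the theory of Sun (2006), this gives local Lipschitz continuity. It gives no control as the data become singular. Sekiguchi and Tanigawa (2026) describe algebraically where degeneracy occurs for cycle-completable graphs.

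Second, the error bound of Sturm (2000) applies to singular data. Its exponent is governed by the singularity degree, which Tanigawa (2017), building on Drusvyatskiy, Pataki, and Wolkowicz (2015), showed to be at most one exactly for chordal graphs. He also bounded it by two for a class containing the cycles. Such a bound says that a perturbed feasible set lies near the original one. It does not prevent the perturbed set from being much smaller.

Third, Weis (2014) related continuity of optimizers over the fibers of a linear map to openness of that map. We know of no characterization of the graphs for which this openness holds in correlation matrix completion.

The purpose of this paper is to give that characterization, together with the rates. The answer is not chordality. The local test is chordal and discontinuous, while every cycle is continuous. The continuous patterns are the *block-cactus graphs*, whose blocks are all complete graphs or cycles. For them we bound the motion of the feasible set in both directions, uniformly over all data. The general square-root estimate for projections onto moving convex sets (Attouch and Wets 1993) would then give exponents $1/4$ for forests and $1/8$ for cycles. We prove $1/3$ and $1/6$.

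The main work concerns cycles. As in rigidity theory (Connelly 1982), we read Lagrange multipliers as tensions in a spherical framework. The second variation argument for geodesics shows that a highly tensioned cycle is almost a half great circle. This leads to an asymptotic formula for the tension which stays uniform when edges degenerate.

Section 2 states the results. Section 3 treats the discontinuous patterns, Section 4 proves the estimates, and Section 5 shows that they are sharp. Section 6 concludes. The calculation for cycles is in Appendix A.

**Notation.** $\mathcal S^n$ is the space of real symmetric matrices with the trace inner product and the Frobenius norm $\|\cdot\|$. The set of correlation matrices is $\mathcal C^n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $d_H$ for the Hausdorff distance. *Gram vectors* of $X\in\mathcal C^n$ are unit vectors $v_i\in\mathbb R^n$ with $X_{ij}=\langle v_i,v_j\rangle$. The constants $K$, and those in $O(\cdot)$, may change from line to line. They depend only on $n$ and on a stated bound $\rho$.

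## 2 The Formulation and the Main Results

### 2.1 Patterns and Repair Rules

Let $G$ be the graph on $\{1,\dots,n\}$ with edge set $\mathcal B$. Put
$$\mathcal A(X):=(X_e)_{e\in\mathcal B},\qquad \mathcal E(G):=\mathcal A(\mathcal C^n),\qquad \mathcal F(c):=\{X\in\mathcal C^n:\ \mathcal A(X)=c\}.$$
For $c\in\mathcal E(G)$ and a target $T\in\mathcal S^n$, let $X(c,T)$ be the unique solution of
$$\varphi(c,T):=\min\Big\{\tfrac12\|X-T\|^2:\ X\in\mathcal F(c)\Big\}.\tag{1}$$

A *block* of $G$ is a maximal connected subgraph with no cut vertex. Bridges and isolated vertices count as complete blocks.

Other repair methods are covered by the following notion.

**Definition 2.1.** An *input* is a pair $(C,T)$ in which $C\in\mathcal C^n$ is positive definite, $T\in\mathcal S^n$ has unit diagonal and entries in $[-1,1]$, and $\mathcal A(T)=\mathcal A(C)$. A *repair rule* assigns to each input a matrix $\mathcal R(C,T)\in\mathcal F(\mathcal A(C))$, with $\mathcal R(C,T)=T$ whenever $T$ is positive definite.

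Examples are the nearest feasible matrix in any positively weighted Frobenius norm, and minimal shrinkage of $T$ towards $C$.

### 2.2 The Main Results

**Theorem 2.2.** *The following are equivalent.*

*(a) $G$ is a block-cactus graph.*

*(b) $X(\cdot,T)$ is continuous on $\mathcal E(G)$ for every $T$.*

*(c) $\mathcal F$ is continuous on $\mathcal E(G)$ in the Hausdorff distance.*

*(d) There is a uniformly continuous repair rule.*

*If they fail, then for every $\eta>0$ there are two inputs within distance $\eta$ whose outputs, under every repair rule, differ by more than $2-\eta$ in some entry.*

**Theorem 2.3.** *Let $G$ be a block-cactus graph, and define $\alpha$ and $\beta$ as follows.*

| Pattern | $\alpha$ | $\beta$ |
|---|---|---|
| $G$ is a forest | $1/3$ | $1/2$ |
| All blocks are complete and $G$ has a triangle | $1/4$ | $1/2$ |
| Some block is a cycle of length at least four | $1/6$ | $1/4$ |

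*(a) For every $\rho$ there is $K=K(n,\rho)$ such that, for all $c,c'\in\mathcal E(G)$ and $\|T\|\le\rho$,*
$$\|X(c,T)-X(c',T)\|\le K|c-c'|^{\alpha},\qquad d_H(\mathcal F(c),\mathcal F(c'))\le K|c-c'|^{\beta}.\tag{2}$$

*(b) Suppose that $n\ge4$ and that $G$ is not edgeless, complete, or a single cycle through all vertices. Then, for $\rho\ge2n$, neither exponent in (2) can be increased. This remains true if $c$ and $c'$ are required to have positive definite completions.*

Some remarks are in order.

(R1) The local test is discontinuous when $m\ge2$ and $n-m\ge2$. For $n\ge4$, the band test has exact exponent $1/3$ if $m=2$ and $1/4$ if $3\le m<n$. The five-factor example in Qi and Sun (2010) has a tree pattern, so its exponent is $1/3$.

(R2) A constraint $X\succeq\tau I$ with $0\le\tau<1$ reduces to (1) by the substitution $X\mapsto(X-\tau I)/(1-\tau)$. Thus it moves the boundary of the consistent data but does not remove the discontinuity.

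(R3) For edgeless and complete graphs the dependence on $c$ is trivially Lipschitz. A single cycle is a real exception to part (b): it satisfies (2) with $(\alpha,\beta)=(1/4,1/2)$, as shown in Appendix B. We have not determined its best $\alpha$.

### 2.3 Two Elementary Lemmas

**Lemma 2.4.** *(a) The interior of $\mathcal E(G)$ consists of the vectors with a positive definite completion.*

*(b) For $c\in\mathcal E(G)$ and $t\downarrow0$, we have $\mathcal F((1-t)c)\to\mathcal F(c)$ and $X((1-t)c,T)\to X(c,T)$.*

*(c) $\mathcal E(G)$ is the product of the sets $\mathcal E(H)$ over the blocks $H$ of $G$.*

**Proof.** We have $(1-t)\mathcal F(c)+tI\subseteq\mathcal F((1-t)c)$. This and the openness of the positive definite cone give (a). Together with compactness of the graph of $\mathcal F$, it gives the first limit in (b). The second follows from uniqueness in (1). For (c), rotate the Gram vectors of successive blocks so that they agree at the cut vertices. □

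It therefore suffices to prove (2) in the interior of $\mathcal E(G)$. Conversely, a counterexample on the boundary rules out (2) in the interior.

The next lemma is a Landau-type interpolation inequality. It converts estimates for optimal values into estimates for solutions.

**Lemma 2.5.** *Fix $c,c'$ and $T$. Put $\psi:=\varphi(c',\cdot)-\varphi(c,\cdot)$ and $d:=\|X(c,T)-X(c',T)\|\le2n$. There is $T'$ with*
$$\|T'-T\|=d/2,\qquad \psi(T')-\psi(T)\ge d^2/4 .$$

**Proof.** The gradient of $\varphi(c,\cdot)$ at $T$ is $T-X(c,T)$. Hence $\nabla\psi=X(c,\cdot)-X(c',\cdot)$ is $2$-Lipschitz, and $\psi(T+D)\ge\psi(T)+\langle\nabla\psi(T),D\rangle-\|D\|^2$. Take $D=\frac12\nabla\psi(T)$. □

## 3 The Discontinuous Case

The mechanism is the familiar discontinuity of a Schur complement at a singular pivot block.

**Example 3.1** (Local stress testing with $n=4$ and $m=2$). For $0<t<\pi/2$, let
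$$C_{12}=\cos t,\quad C_{13}=C_{14}=0,\quad C_{23}=C_{24}=\kappa\sin t,\quad C_{34}=0.98 .$$
Only the entry $(3,4)$ is stressed, and its feasible values form the interval $[2\kappa^2-1,1]$. The matrix $C$ is positive definite for both $\kappa=0$ and $\kappa=0.99$, and these two matrices differ by less than $t$ in every entry.

Stress $C_{34}$ to $0$. The repaired entry is $0$ in the first case and $0.9602$ in the second. With unit volatilities, the position that is long asset 3 and short asset 4 has variance $2$ or $0.0796$. The two covariance VaR figures differ by a factor greater than five, however small $t$ is.

The *diamond* is the complete graph on four vertices with one edge removed. A theorem of Hartinger says that a graph has no diamond as an induced minor if and only if it is a block-cactus graph; see Dallard, Milanič, and Štorgel (2021, Lemma 3.2). This lets us transfer the example.

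**Proposition 3.2.** *If $G$ is not a block-cactus graph, then (b), (c) and (d) of Theorem 2.2 fail, and its last assertion holds.*

**Proof.** By Hartinger's theorem there are disjoint nonempty sets $U_1,\dots,U_4$, each inducing a connected subgraph. No edge joins $U_3$ to $U_4$, and every other pair is joined by an edge.

Let $p,q$ be orthonormal vectors. For $0\le t<\pi/2$, let $C(t)$ have the Gram vectors
$$p\ \text{ on }U_1,\qquad p\cos t+q\sin t\ \text{ on }U_2,\qquad q\ \text{ on }U_3\cup U_4 .$$
The remaining vertices receive orthonormal vectors orthogonal to $p$ and $q$. Put $c(t):=\mathcal A(C(t))$. Define $D$ like $C(0)$, but with $-q$ on $U_4$. Then $D\in\mathcal F(c(0))$.

Fix $i\in U_3$ and $j\in U_4$, and let $t>0$. In any $X\in\mathcal F(c(t))$ the Gram vectors are constant on each $U_l$, because the edges inside $U_l$ carry the value $1$. Call those on $U_1$ and $U_2$ respectively $p'$ and $p'\cos t+q'\sin t$, with $p',q'$ orthonormal. The fixed entries force $\langle v_i,q'\rangle=\langle v_j,q'\rangle=1$. Thus $X_{ij}=1$. Since $X(c(0),D)=D$ and $D_{ij}=-1$, both (b) and (c) fail.

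Let $T(t)$ be $D$ with its entries on $\mathcal B$ replaced by $c(t)$. Write $M^\varepsilon:=(1-\varepsilon)M+\varepsilon I$. The inputs $(C(0)^\varepsilon,D^\varepsilon)$ and $(C(t)^\varepsilon,T(t)^\varepsilon)$ are at distance $O(t)$. Every rule returns $D^\varepsilon$ for the first. For the second it returns an element of $\mathcal F((1-\varepsilon)c(t))$. By Lemma 2.4(b), the $(i,j)$ entries of all these elements tend uniformly to $1$ as $\varepsilon\downarrow0$. Choose first $t$ and then $\varepsilon$ small. □

## 4 The Hölder Estimates

We vary the data on one block $H$ at a time. Let $U$ be its vertex set. For $i\in U$, let $N_i$ be the vertex set of the component containing $i$ after the edges of $H$ are deleted. The sets $N_i$ are disjoint, and the only edges leaving $N_i$ are the edges of $H$ at $i$.

### 4.1 Complete Blocks

**Proposition 4.1.** *If $H$ is complete and $c,c'\in\mathcal E(G)$ differ only on $H$, then (2) holds with $(\alpha,\beta)=(1/4,1/2)$.*

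**Proof.** Let $C_U$ and $C'_U$ be the principal submatrices on $U$ prescribed by $c$ and $c'$. Take $X\in\mathcal F(c)$. Its Gram vectors $v_i$, $i\in U$, are the columns of $QC_U^{1/2}$ for some $Q$ with orthonormal columns. Let $v_i'$ be the columns of $Q(C'_U)^{1/2}$.

For positive semidefinite matrices, $\|A^{1/2}-B^{1/2}\|_2\le\|A-B\|_2^{1/2}$ (Bhatia 1997, Theorem X.1.1). Hence $|v_i-v_i'|\le K|c-c'|^{1/2}$. Choose a plane rotation $O_i$ with $O_iv_i=v_i'$ and $\|O_i-I\|_2=|v_i-v_i'|$, and apply it to all vectors indexed by $N_i$. The new Gram matrix belongs to $\mathcal F(c')$ and is within $K|c-c'|^{1/2}$ of $X$. By symmetry, the Hausdorff estimate follows.

Consequently $|\psi|\le K|c-c'|^{1/2}$ on bounded sets, and Lemma 2.5 gives the other estimate. □

### 4.2 Tensions

Let $c\in\operatorname{int}\mathcal E(G)$ and $\theta_e:=\arccos c_e\in(0,\pi)$. Call $(X,Y,Z)$ an *equilibrium* if $X\in\mathcal F(c)$, $Y,Z\in\mathcal S^n$, the matrix $Z$ is supported on $\mathcal B$ and the diagonal, and
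$$S:=Y+Z\succeq0,\qquad SX=0 .$$
Its *tensions* are $\mu_e:=-Z_e\sin\theta_e$ for $e\in\mathcal B$.

The function $\varphi(\cdot,T)$ is convex. If $y$ is a subgradient at $c$, then $X=X(c,T)$ minimizes $\frac12\|X-T\|^2-\langle y,\mathcal A(X)\rangle$ over $\mathcal C^n$. The identity matrix is a Slater point of this problem. Its optimality conditions give an equilibrium with $Y=X-T$ and $Z_e=-y_e/2$. Let $\mathcal M(c,T)$ be the set of tension vectors obtained in this way.

Along a smooth path $c(t)$ in the interior, $\varphi$ is locally Lipschitz. The subgradient inequality shows that, for almost every $t$,
$$\frac{d}{dt}\varphi(c(t),T)=-2\sum_e\mu_e\,\theta_e'(t)\qquad\text{for all }\mu\in\mathcal M(c(t),T).\tag{3}$$

The map $T\mapsto\mathcal M(c,T)$ has nonempty compact convex values and is upper semicontinuous (Rockafellar 1970, Theorems 23.4 and 24.5). Hence **the union of its values over a segment of targets is connected**. Note also that $X(c,T)$ and $X(c,T)-T$ are both $1$-Lipschitz in $T$.

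For an equilibrium with Gram vectors $v_j$, define for $i\in U$ and $il\in H$
$$u_{il}:=\frac{v_l-c_{il}v_i}{\sin\theta_{il}},\qquad g_i:=\sum_{j\in N_i}\sum_{l\notin N_i}Y_{jl}\,(X_{ij}v_l-X_{il}v_j).$$
The $u_{il}$ are unit vectors. The inner products $\langle g_i,g_j\rangle$ and $\langle g_i,v_j\rangle$ are polynomials in $(X,Y)$.

**Lemma 4.2.** *Every equilibrium satisfies*
$$\sum_{l:\ il\in H}\mu_{il}u_{il}=g_i\qquad(i\in U),\tag{4}$$
$$\sum_{e=il\in H}\frac{\mu_e}{\sin\theta_e}\big[c_e(x_i^2+x_l^2)-2x_ix_l\big]\ge-K\|Y\|\,|x|^2\qquad(x\in\mathbb R^U).\tag{5}$$

**Proof.** From $SX=0$ we get $\sum_lS_{jl}v_l=0$ for every $j$. Therefore
$$\sum_{j\in N_i}\sum_{l=1}^nS_{jl}(X_{ij}v_l-X_{il}v_j)=0 .$$
The terms with $l\in N_i$ cancel in pairs. In the remaining terms, $Z_{jl}$ can be nonzero only if $j=i$ and $il\in H$. This gives (4).

Let $\xi^i\in\mathbb R^n$ agree with the $i$th column of $X$ on $N_i$ and vanish elsewhere. For distinct $i,l\in U$ we have $(\xi^i)^TS\xi^l=Z_{il}+O(\|Y\|)$. Since $S$ annihilates the $i$th column of $X$,
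$$(\xi^i)^TS\xi^i=-\sum_{l:\ il\in H}Z_{il}c_{il}+O(\|Y\|).$$
Now evaluate the nonnegative form $S$ at $\sum_ix_i\xi^i$ to obtain (5). □

### 4.3 Bridges and Cycles

Suppose that $H$ is a cycle of length $k$. For a set $J$ of an odd number of its edges, put
$$s_J(\theta):=\sum_{e\in J}(\pi-\theta_e)+\sum_{e\in H\setminus J}\theta_e-\pi,\qquad s(\theta):=\min_Js_J(\theta).$$
By Barrett, Johnson, and Tarazaga (1993), in the form given by Laurent (1997), $\mathcal E(H)$ is the image of $\{\theta\in[0,\pi]^k:s(\theta)\ge0\}$ under the cosine. The *slack* $s$ is concave, and $0<s\le k\pi$ in the interior.

The following lemma is the key step. Its constants do not depend on $c$, even if some $\theta_e$ approach $0$ or $\pi$.

**Lemma 4.3.** *For each $\rho$ there are $\lambda_0\ge1$ and $K$ with the following property. Let $H$ be a cycle and $c\in\operatorname{int}\mathcal E(G)$. There are functions $q_J(X,Y)$ on $\mathcal F(c)\times\{\|Y\|\le\rho\}$, bounded by $K$ and $K$-Lipschitz, such that for every equilibrium with $\|Y\|\le\rho$ and $\lambda:=\max_{e\in H}|\mu_e|\ge\lambda_0$:*

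*(a) $|\mu_e|\ge\max\{\lambda-K,\lambda/2\}$ for all $e\in H$;*

*(b) the set $J:=\{e\in H:\mu_e<0\}$ has odd size, and*
$$\big|\lambda^2s_J(\theta)-q_J(X,Y)\big|\le K/\lambda .\tag{6}$$

**Proof.** See Appendix A. □

**Proposition 4.4.** *Let $c\in\operatorname{int}\mathcal E(G)$, $\|T\|,\|T'\|\le\rho$ and $r:=\|T-T'\|$. Let $\mu\in\mathcal M(c,T)$, $\mu'\in\mathcal M(c,T')$ and $e\in H$. If $H$ is a bridge, then*
$$|\mu_e-\mu'_e|\le Kr^{1/2}.\tag{7}$$
*If $H$ is a cycle with slack $s$, then*
$$|\mu_e|\le K\varphi(c,T)^{1/2}s^{-1/2},\tag{8}$$
$$|\mu_e-\mu'_e|\le K\Delta,\qquad\text{where }\Delta:=r^{1/2}s^{-1/2}+s^{-1/3}.\tag{9}$$

**Proof.** Let $\Gamma$ be the set of restrictions to $H$ of all tension vectors for targets on the segment $[T,T']$. This set is connected.

For a bridge $e=il$, (4) gives $\mu_e^2=|g_i|^2$, which is a Lipschitz function of the target. So the absolute values of any two elements of $\Gamma$ differ by at most $Kr^{1/2}$. Either all elements have the same sign, or $0\in\Gamma$. In both cases (7) follows.

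Now let $H$ be a cycle. For an equilibrium with $\|Y\|\le1$, Lemma 4.3 gives $\lambda\le\lambda_0$ or $\lambda^2s\le K$. In either case $\lambda\le Ks^{-1/2}$. Multiplying $(Y,Z)$ by a positive number preserves equilibria, so in general $\lambda\le K\|Y\|s^{-1/2}$. This is (8).

For (9), apply Lemma 4.3 with $\rho+n$ in place of $\rho$. Put $\Lambda:=\lambda_0(k\pi/s)^{1/3}\ge\lambda_0$. Let $\Gamma_J$ consist of the elements of $\Gamma$ with maximum norm at least $\Lambda$ and negative set $J$. By (6), the maximum norms $\lambda,\lambda'$ of two elements of $\Gamma_J$ satisfy
$$|\lambda-\lambda'|^2\le|\lambda^2-\lambda'^2|\le K(r+\Lambda^{-1})/s\le K\Delta^2 .$$
By Lemma 4.3(a), the diameter of $\Gamma_J$ is at most $K\Delta+K\le K\Delta$. If $\Gamma=\Gamma_J$ for some $J$, we are done.

Otherwise, consider any nonempty $\Gamma_J$. It is closed in $\Gamma$, by Lemma 4.3(a). It must contain an element of norm exactly $\Lambda$, since otherwise it would also be open in $\Gamma$. Thus every element of $\Gamma$ has norm at most $\Lambda+K\Delta\le K\Delta$, and (9) follows. □

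### 4.4 Completion of the Proofs

**Proof of Theorem 2.3(a).** By Lemma 2.4, we may assume that $c$ and $c'$ are interior and differ on a single block $H$. Put
$$\gamma:=\max_e|\theta_e-\theta'_e|\le K|c-c'|^{1/2}.$$
We may assume $0<\gamma\le1$. Let $\psi$, $d$ and $T'$ be as in Lemma 2.5, so that $r=d/2$ and $\|T'\|\le\rho+n$. Proposition 4.1 covers complete blocks. It remains to improve $\alpha$ for bridges and to treat cycles.

*Case 1: $H$ is a bridge.* Integrate (3) from $\theta$ to $\theta'$ for both targets, and use (7). This gives
$$d^2/4\le\psi(T')-\psi(T)\le K\gamma d^{1/2}.$$
Hence $d\le K\gamma^{2/3}\le K|c-c'|^{1/3}$.

*Case 2: $H$ is a cycle.* On $H$, let $\theta^0:=(\pi/2,\dots,\pi/2)$ and $\theta^*:=(1-\gamma)\theta+\gamma\theta^0$. Since $s(\theta^0)\ge1$, concavity gives $s(\theta^*)\ge\gamma$. Join each of $\theta$ and $\theta'$ to $\theta^*$ by a segment parametrized by $t\in[0,1]$. Both segments lie in the interior and have length $O(\gamma)$, and on both $s\ge t\gamma$. By (3) and (9),
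$$\frac{d^2}{4}\le K\gamma\int_0^1\big(d^{1/2}(t\gamma)^{-1/2}+(t\gamma)^{-1/3}\big)\,dt\le K\big(\gamma^{1/2}d^{1/2}+\gamma^{2/3}\big).$$
Hence $d\le K\gamma^{1/3}\le K|c-c'|^{1/6}$.

On the same segments, (3) and (8) give $\big|\frac d{dt}(\varphi+\varepsilon)^{1/2}\big|\le K(\gamma/t)^{1/2}$ almost everywhere, for each $\varepsilon>0$. Integrating and letting $\varepsilon\downarrow0$, we obtain
$$|\operatorname{dist}(T,\mathcal F(c))-\operatorname{dist}(T,\mathcal F(c'))|\le K\gamma^{1/2}.$$
Letting $T$ range over $\mathcal F(c)\cup\mathcal F(c')$ gives $d_H(\mathcal F(c),\mathcal F(c'))\le K|c-c'|^{1/4}$. □

**Proof of Theorem 2.2.** If (a) holds, then (2) gives (b) and (c). The rule $\mathcal R(C,T):=X(\mathcal A(C),T)$ is Hölder in $C$ and nonexpansive in $T$, which gives (d). The rest is Proposition 3.2. □

## 5 Extremal Examples

This section proves Theorem 2.3(b). It suffices to construct examples on an induced subgraph. Indeed, if the data are extended by zero and the target by an identity block, then the solution is extended by an identity block. The Hausdorff distance does not decrease under this extension.

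In each example we choose $X^0\in\mathcal F(c)$ and $N\in\mathcal S^n$ with $\langle N,X\rangle=0$ on $\mathcal F(c)$, and we put $T:=X^0+N$. Then $X(c,T)=X^0$, while $X':=X(c',T)$ minimizes $\|X-X^0\|^2-2\langle N,X\rangle$ over $\mathcal F(c')$. Thus every $W\in\mathcal F(c')$ satisfies
$$2\langle N,X'\rangle\ge2\langle N,W\rangle-\|W-X^0\|^2,\qquad d_H(\mathcal F(c),\mathcal F(c'))\ge\frac{\langle N,W\rangle}{\|N\|}.\tag{10}$$
For convenience, one vertex is labelled $0$.

### 5.1 Forests

Let $G$ be a forest with an edge and $n\ge4$. Take a leaf and its neighbour. Either some other vertex is not adjacent to that neighbour, or $G$ is a star. So $G$ contains one of the two induced subgraphs below. In both, let $z:=v_1-v_2$ and $\langle N,X\rangle:=X_{01}-X_{02}=\langle v_0,z\rangle$. Let $b,\omega\in(0,1)$.

*An edge $12$ and an isolated vertex $0$.* Take $c_{12}=1$ and $c'_{12}=1-2b^2$, and let $X^0$ be the matrix of ones. On $\mathcal F(c')$ we have $|z|=2b$, and $y:=v_1+v_2$ is orthogonal to $z$. Hence
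$$\langle N,X\rangle^2\le4b^2\big(1-\tfrac14(X_{01}+X_{02})^2\big).$$
Define $W$ by $v_0=\sqrt{1-\omega^2}\,y/|y|+\omega z/|z|$.

*A star with centre $3$ and leaves $0,1,2$.* In both data vectors put $0$ on the edges $13$ and $23$. Take $c_{03}=1$ and $c'_{03}=\sqrt{1-b^2}$. Define $X^0$ by $v_0=v_3\perp v_1=v_2$. On $\mathcal F(c')$ we have $z\perp v_3$, so
$$\langle N,X\rangle^2\le b^2|z|^2=2b^2(1-X_{12}).$$
Define $W$ by $|z|=2\omega$ and $v_0=\sqrt{1-b^2}\,v_3+bz/|z|$.

In both cases $|c-c'|\le2b^2$, and
$$\langle N,X'\rangle^2\le Kb^2\|X'-X^0\|,\qquad\langle N,W\rangle=2b\omega,\qquad\|W-X^0\|\le K(\omega^2+b).$$
Take $\omega=\varepsilon b^{1/3}$ with $\varepsilon$ small and fixed. For small $b$, (10) gives $\langle N,X'\rangle\ge\varepsilon b^{4/3}$. Therefore $\|X'-X^0\|\ge\varepsilon^2b^{2/3}/K$, and no exponent above $1/3$ is possible. Taking $\omega=1/2$ in (10) shows that $\beta$ cannot exceed $1/2$.

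### 5.2 Triangles and Longer Cycles

In the second row of the table, choose a complete block with at least three vertices. In the third row, choose a cycle block of length at least four. By hypothesis there is a vertex $0$ outside the chosen block, and it has at most one neighbour in the block. We may therefore pass to an induced subgraph consisting of $0$ and the cycle $2,1,3,\dots,k,2$, where $k=3$ in the second row, such that the only possible neighbour of $0$ is $1$. If $01$ is an edge, both data vectors have the value $0$ on it.

Let $0<a\le1/2$ and $0<b\le a/2$. Put $\vartheta:=\arcsin a$ and $h:=\cos\vartheta$, and fix the value $h$ on the edges $12$ and $13$. In every completion, the vectors
$$v_1,\qquad y:=v_2-v_3,\qquad z:=v_2+v_3-2hv_1$$
are mutually orthogonal, and $|y|^2+|z|^2=4a^2$. The remaining data are as follows.

*The case $k=3$.* Take $c_{23}=1-2a^2$ and $c'_{23}=1-2a^2+2b^2$. Then $|c-c'|=2b^2$.

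*The case $k\ge4$.* In $c$, give the edge $34$ the angle $2\vartheta$, and give every edge of the path $4,\dots,k,2$ the angle $0$. In $c'$, change the angle of the edge $k2$ to $\gamma$, where $\sin(\vartheta-\gamma/2)=\sqrt{a^2-b^2}$. Then $\gamma\le4b^2/a\le\vartheta$ and $|c-c'|\le8b^4/a^2$. On $\mathcal F(c')$, the angle between $v_2$ and $v_3$ is at least $2\vartheta-\gamma$. Equality is attained by placing $v_2$ on the arc from $v_3$ to $v_4$.

In both cases $z=0$ on $\mathcal F(c)$, while $|z|\le2b$ on $\mathcal F(c')$, with equality attained. Let
$$\langle N,X\rangle:=X_{02}+X_{03}-2hX_{01}=\langle v_0,z\rangle .$$
Define $X^0\in\mathcal F(c)$ by $v_0=y/|y|$. Define $W\in\mathcal F(c')$ by $|z|=2b$ and $v_0=z/|z|$. In both configurations $v_0\perp v_1$, and $v_1,\dots,v_k$ are within angle $2\vartheta$ of $v_1$. So corresponding entries of $W$ and $X^0$ differ by at most $4a$. With $K_0:=4(k+1)$,
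$$\|W-X^0\|\le K_0a,\qquad\langle N,W\rangle=2b .$$

Take $b=K_0^2a^2$ with $a$ small. By (10), the Gram vectors of $X'$ satisfy $\langle v_0,z\rangle\ge\frac32b\ge\frac34|z|$. Since $y\perp z$,
$$X'_{02}-X'_{03}=\langle v_0,y\rangle\le\tfrac{\sqrt7}{4}|y|\le\tfrac43a,\qquad\text{whereas}\qquad X^0_{02}-X^0_{03}=2a .$$
Thus $\|X'-X^0\|\ge2a/3$. On the other hand, $|c-c'|=O(a^4)$ for $k=3$ and $|c-c'|=O(a^6)$ for $k\ge4$. So $\alpha$ cannot exceed $1/4$ and $1/6$, respectively.

Finally, keep $a$ fixed and let $b\downarrow0$. The second inequality in (10) shows that $\beta$ cannot exceed $1/2$ and $1/4$, respectively. The assertion about positive definite data follows from Lemma 2.4. This proves Theorem 2.3(b). □

The targets in Section 5.2 have all entries in $[-1,1]$. The first target in Section 5.1 has an entry equal to $3/2$, which problem (1) permits.

## 6 Conclusion

The repair of a stressed correlation matrix is continuous in the fixed correlations exactly for block-cactus patterns. Outside this class the instability belongs to the constraints, so changing the norm or the algorithm does not remove it. Of the two standard tests, the computationally easier local test is the unstable one, once each group has two assets. Within the class, we obtained the exact Hölder exponents for $n\ge4$, except for the exponent of the repair when the pattern is a single cycle. That exponent and the dependence of the constants on $n$ remain open.

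## Appendix A: Proof of Lemma 4.3

Label the cycle $1,\dots,k$, with edges $e_i=\{i,i+1\}$ modulo $k$, so that $\zeta:=\sin\theta_{e_1}$ is the largest of the $\sin\theta_{e_i}$. The labelling depends only on $c$. We enlarge $\lambda_0$ whenever necessary.

Put $\lambda_i:=|\mu_{e_i}|$. By (4), $|\lambda_i-\lambda_{i-1}|\le|g_i|\le K$. Hence $\lambda_i=\lambda+O(1)$ for all $i$, which proves (a).

**Step 1. Unfolding the cycle.** Let $\sigma_i$ be the sign of $\mu_{e_i}$. Set $\varepsilon_1:=1$ and $\varepsilon_{i+1}:=\sigma_i\varepsilon_i$. Let $\ell_i:=\theta_{e_i}$ if $\sigma_i=1$, and $\ell_i:=\pi-\theta_{e_i}$ otherwise. Put $t_1:=0$, $t_{i+1}:=t_i+\ell_i$ and $L:=t_{k+1}\le k\pi$. All these quantities depend only on $c$ and $J$.

With $v_{k+1}:=v_1$, the angle between $\varepsilon_iv_i$ and $\varepsilon_{i+1}v_{i+1}$ is $\ell_i\in(0,\pi)$. Join these points by great circle arcs. This gives a unit speed curve $p$ on $[0,L]$ with
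$$p(t_i)=\varepsilon_iv_i,\qquad p(L)=(-1)^{|J|}p(0),$$
and $p''=-p$ on each arc. Its one-sided derivatives are $p'(t_i+)=\varepsilon_i\sigma_iu_{i,i+1}$ and $p'(t_i-)=-\varepsilon_i\sigma_{i-1}u_{i,i-1}$. So (4) becomes
$$\lambda_i\,p'(t_i+)-\lambda_{i-1}\,p'(t_i-)=\varepsilon_ig_i\qquad(2\le i\le k).\tag{11}$$
In particular, the jumps of $p'$ are $O(1/\lambda)$.

**Step 2. The transverse displacement.** Let $\Pi$ be the orthogonal projector onto $\{v_1,v_2\}^\perp$. Put $w:=\Pi p$ and $\kappa_i:=w'(t_i+)-w'(t_i-)$. Then $w$ vanishes on $[0,t_2]$ and at $L$, and
$$w(t)=\sum_{2\le i\le k,\ t_i<t}\sin(t-t_i)\,\kappa_i .$$
Thus $w$ and $w'$ are $O(1/\lambda)$. Applying $\Pi$ to (11) and using $\lambda_i=\lambda+O(1)$, we get
$$\lambda\kappa_i=\varepsilon_i\Pi g_i+O(1/\lambda).$$
Integration by parts on each arc now gives
$$\int_0^L(|w'|^2-|w|^2)\,dt=-\sum_{j=2}^k\langle w(t_j),\kappa_j\rangle=\frac{2q_J}{\lambda^2}+O(\lambda^{-3}),\tag{12}$$
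where
$$q_J(X,Y):=-\frac12\sum_{2\le i<j\le k}\varepsilon_i\varepsilon_j\sin(t_j-t_i)\,\langle\Pi g_i,\Pi g_j\rangle .$$

This function is bounded by $K$. To see that it is Lipschitz, write
$$\langle\Pi g_i,\Pi g_j\rangle=\langle g_i,g_j\rangle-\langle g_i,v_1\rangle\langle g_j,v_1\rangle-\langle g_i,u_{12}\rangle\langle g_j,u_{12}\rangle .$$
The quantity $\langle g_i,u_{12}\rangle=\zeta^{-1}\langle g_i,v_2-c_{12}v_1\rangle$ is bounded by $K$ and is $(K/\zeta)$-Lipschitz in $(X,Y)$. So $\langle\Pi g_i,\Pi g_j\rangle$ is $(K/\zeta)$-Lipschitz. By the choice of $e_1$,
$$|\sin(t_j-t_i)|\le\sum_{l=i}^{j-1}\sin\ell_l\le k\zeta .$$
The factors $\zeta$ cancel, and $q_J$ is $K$-Lipschitz uniformly in $c$.

**Step 3. The length of the curve.** In the orthonormal basis $p(0),p'(0+)$ of $\operatorname{span}\{v_1,v_2\}$, write
$$p-w=\eta\,(\cos\chi,\sin\chi),\qquad\eta=(1-|w|^2)^{1/2},$$
with $\chi$ continuous and $\chi(0)=0$. We have $\eta'=O(\lambda^{-2})$ and $\eta'^2+\eta^2\chi'^2+|w'|^2=1$. Hence
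$$\chi'^2=1-|w'|^2+|w|^2+O(\lambda^{-4}).$$
On the first arc $\chi'=1$, and the jumps of $\chi'$ are $O(1/\lambda)$. So $\chi'>0$ throughout. Taking square roots and using (12),
$$\chi(L)=L-\frac12\int_0^L(|w'|^2-|w|^2)\,dt+O(\lambda^{-4})=L-\frac{q_J}{\lambda^2}+O(\lambda^{-3}).\tag{13}$$
Since $p(L)=(-1)^{|J|}p(0)$, we have $\chi(L)=\nu\pi$ for a positive integer $\nu\equiv|J|\pmod2$.

**Step 4. Positive semidefiniteness forces $\nu=1$.** Suppose $\nu\ge2$. Then $L\ge3\pi/2$ by (13). Let $f(t):=\sin(\pi t/L)$ and $x_i:=\varepsilon_if(t_i)$. This is consistent around the cycle because $f(0)=f(L)=0$. The term of $e_i$ in (5) equals $\lambda_i$ times
$$\frac{\cos\ell_i\,\big(f(t_i)^2+f(t_{i+1})^2\big)-2f(t_i)f(t_{i+1})}{\sin\ell_i}.$$
This fraction is $\int_{t_i}^{t_{i+1}}(\tilde f'^2-\tilde f^2)\,dt$, where $\tilde f''+\tilde f=0$ and $\tilde f$ has the same end values as $f$. As $\ell_i<\pi$, Wirtinger's inequality shows that $\tilde f$ minimizes the integral among functions with these end values. The left side of (5) is therefore at most
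$$\lambda\int_0^L(f'^2-f^2)\,dt+O(1)=\frac{\lambda L}{2}\Big(\frac{\pi^2}{L^2}-1\Big)+O(1)\le-\lambda+O(1).$$
This contradicts (5) when $\lambda_0$ is large.

Thus $\nu=1$ and $|J|$ is odd. Finally, $L-\pi=s_J(\theta)$, so (13) is (6). □

## Appendix B: A Single Cycle

We prove the estimate in (R3). If $G=H$ is a cycle, then $N_i=\{i\}$. In the notation of Appendix A, each $\Pi g_i$ is then a combination of the vectors $w(t_l)$ with bounded coefficients, so $|\Pi g_i|\le K\max|w|$.

Apply $\Pi$ to (11), and solve forward from the first arc, where $w=0$. Since $\lambda/2\le\lambda_i\le\lambda$, this gives $\max|w|\le(K/\lambda)\max|w|$. For large $\lambda$ we get $w=0$. Hence $L=\chi(L)=\pi$, which contradicts $s>0$.

The tensions are therefore bounded, and (8) holds without the factor $s^{-1/2}$. The integration in Section 4.4 gives $d_H(\mathcal F(c),\mathcal F(c'))\le K\gamma\le K|c-c'|^{1/2}$. Lemma 2.5 then gives the exponent $1/4$. □
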